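# Sharp Gauss Inequalities under Symmetric Convex Unimodality, with an Application to Robust Relay Beamforming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider relays that must limit the probability of excessive interference when only the second-moment matrix and the shape of the channel distribution are known. Existing bounds describe the shape by star unimodality. They depend on a single trace, and their advantage over moment-only bounds disappears as the dimension grows. We solve the worst-case problem under Anderson's classical notion of unimodality, in which the density has symmetric convex superlevel sets (circularly symmetric for complex channels). For channels centered at zero, we obtain the exact worst-case probability that an arbitrary quadratic form exceeds any positive threshold. It is an explicit function of the spectrum. We then prove that, whenever this value is at most 5%, it remains the exact worst case when the center of symmetry is unknown, in every dimension. These results extend the Gauss inequality and, for symmetric laws, the Vysochanskij–Petunin inequality. They also yield a globally optimal beamforming algorithm for uncorrelated links under a sufficiently tight interference budget.

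**CCS Concepts:** Mathematics of computing → Probability and statistics; Networks → Network performance analysis.

**Keywords:** Gauss inequality; convex unimodality; distributional uncertainty; relay beamforming

## 1. INTRODUCTION

When relays share spectrum with a cellular user, the interference they cause is a quadratic form in a channel vector that they cannot measure accurately. Their permitted power therefore depends on a tail bound for that form, and any slack in the bound costs transmit power.

Three kinds of bounds are in use. Gaussian models [19] assume that the law is known. Distributionally robust (DRO) models [20] assume only two moments, and must guard against discrete laws that bear little resemblance to fading channels. Unimodal models lie in between. They originate in the scalar inequality of Gauss [7], which Vysochanskij and Petunin [18] extended to an unknown mode. Their multivariate theory is built on α-unimodality [14]. Van Parys, Goulart and Kuhn [17] found the sharp bound for polytopes, and Li, Jiang and Mathieu [12] reformulated linear chance constraints. Gong, Wu, So and Huang [8] introduced the resulting unimodal distributionally robust (UDR) model to relay beamforming.

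In $\mathbb R^N$, the smallest α that admits nondegenerate Gaussian laws is $\alpha=N$, known as star unimodality. For a star-unimodal vector with mode zero,

$$
\mathbb P(\|X\|\ge t)\le\Big(\frac{2}{N+2}\Big)^{2/N}\,\frac{\operatorname{Tr}\mathbb E[XX^T]}{t^2}.\tag{1}
$$

This is sharp for large $t$, even when the covariance matrix is prescribed. See [6, 16], and Bedin [3] for a recent proof and a survey. The constant tends to one as $N\to\infty$, so star unimodality is of little help in a large network.

The authors of [8] observe that channel laws are typically symmetric as well as unimodal, and they propose exploiting further structure. We take up this question for Anderson's unimodality [1], which requires symmetric convex superlevel sets. We call the resulting model *symmetric convex unimodal* (SCU). Its building blocks are arbitrary symmetric convex bodies, so the reduction to rays used in [8, 17] is unavailable. Our contributions are as follows.

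- *Sharp Gauss inequality.* Theorem 1 gives the exact worst case for centered SCU laws with a given covariance matrix, for every quadratic form and every positive threshold. For example, if a real centered SCU vector has covariance eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, then
$$
\mathbb P(\|X\|\ge t)\le\frac1{t^2}\Big(\frac49\sigma_1^2+\frac9{16}\sigma_2^2+\frac{16}{25}\sigma_3^2+\cdots\Big).\tag{2}
$$
This is sharp if the terms are nonincreasing and the bound is below $1/3$. Other spectra are handled by an explicit pooling of adjacent terms.

- *Unknown center.* Theorem 2 shows that the same formula, evaluated at the second-moment matrix about the origin, is exact for an unknown center whenever its value is at most $1/20$. This level does not depend on the dimension. The model includes Rician fading with an unknown line-of-sight component.

- *Beamformer design.* At small violation levels, the exact interference constraint is convex in the logarithms of the relay powers. For uncorrelated links and a sufficiently tight budget, the optimal design reduces to linear assignment.

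To our knowledge, the sharp bound for this class was not previously known for a general covariance matrix in any dimension above one.

Our main tool is the strong (B)-theorem of Cordero-Erausquin and Rotem [5], which extends the Gaussian result of [4]. The Gaussian version was used for small-ball estimates in [10, 11]. Here we apply the theorem to all axes of an ellipsoid at once, which reduces the optimization over convex bodies to one over the vertices of a cube.

Section 2 describes the model. Section 3 proves the inequalities and derives the algorithm. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. SYSTEM MODEL

We treat real and complex channels together. Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and put

$$
\nu=\begin{cases}1/2,&\mathbb F=\mathbb R,\\ 1,&\mathbb F=\mathbb C,\end{cases}
\qquad\qquad \kappa_k=(1+\nu k)^{-1/(\nu k)}.
$$

The sequence $\kappa_k$ is strictly increasing, with $\kappa_1=4/9$ over $\mathbb R$ and $\kappa_1=1/2$ over $\mathbb C$. The constant in (1) for the space $\mathbb F^N$ is $\kappa_N$. We write $\mathrm D(x)$ for the diagonal matrix with diagonal $x$.

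### 2.1 Nominal Beamforming Problem

We use the amplify-and-forward network of [8]. Relay $i\in\{1,\dots,N\}$ has a known channel $h_i$ from the source and applies a weight $w_i$. Its channels $g_i$ to the destination and $z_i$ to the cellular user are random. With unit source and noise powers, the ratio of mean signal power to mean noise power is

$$
\mathrm{SNR}(w)=\frac{w^HAw}{1+\sum_i b_i|w_i|^2},\qquad A_{ij}=\bar h_ih_j\,\mathbb E[\bar g_ig_j],\qquad b_i=\mathbb E|g_i|^2 .
$$

The interference is $z^H\Lambda_wz$, where $\Lambda_w$ is diagonal with entries $(1+|h_i|^2)|w_i|^2$. The designer maximizes $\mathrm{SNR}(w)$ subject to $\mathbb P(z^H\Lambda_wz\ge\bar\phi)\le\eta$, for given $\bar\phi>0$ and $\eta>0$.

### 2.2 Channel Uncertainty Model

A subset of $\mathbb F^N$ is *balanced* if it is invariant under multiplication by scalars of modulus one. A *body* is a balanced compact convex set with nonempty interior. An *Anderson density* is a probability density whose superlevel sets are balanced and convex.

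**Definition 1.** *The class $\mathcal C$ of centered SCU laws is the weak closure of the finite mixtures of uniform laws on bodies. We write $X\in\mathcal C$ if the law of $X$ belongs to $\mathcal C$.*

Over $\mathbb R$, this is the class of central convex unimodal laws; see [6, 9]. It contains every Anderson density, by the layer-cake formula. In particular it contains all balanced log-concave densities and all mixtures of centered Gaussians (circularly symmetric over $\mathbb C$). It also contains the uniform law on a body of a subspace, as a limit of thin cylinders.

The class is preserved by surjective linear maps. Indeed, the image of a uniform law on a body has a balanced log-concave density by Prékopa's theorem [15], which states that marginals of log-concave functions are log-concave.

Fix the second-moment matrix $S\succ0$. For a Hermitian matrix $\Lambda$, define

$$
\begin{aligned}
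B_0(\Lambda)&=\sup\{\mathbb P(z^H\Lambda z\ge\bar\phi):\ z\in\mathcal C,\ \mathbb E[zz^H]=S\},\\
B_*(\Lambda)&=\sup\{\mathbb P(z^H\Lambda z\ge\bar\phi):\ z-\mu\in\mathcal C\text{ for some }\mu\in\mathbb F^N,\ \mathbb E[zz^H]=S\}.
\end{aligned}
$$

The following lemma lets us work with one body at a time.

**Lemma 1.** *Let $\|\mu\|<1$ and $C\ge0$, and let $Q$ be a nonnegative quadratic form. If*
$$\mathbb P(\|\mu+X\|\ge1)\le C+\mathbb E\,Q(X)$$
*whenever $X$ is uniform on a body, then the same holds for all $X\in\mathcal C$.*

*Proof.* Let finite mixtures $P_j$ converge weakly to the law $P$ of $X$. Choose a large centered ball whose boundary is $P$-null. Conditioned on this ball, each $P_j$ is again a finite mixture of uniform laws on bodies. The conditional laws converge weakly, and their second moments converge. Hence the conditional law of $P$ satisfies the inequality for the open event $\{\|\mu+X\|>1\}$. Letting the radius grow gives the same for $P$.

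Since $\|\mu\|<1$, the inequality $\|\mu+X\|\ge1$ implies $\|\mu+(1+\varepsilon)X\|>1$. Apply the result to $(1+\varepsilon)X$ and let $\varepsilon\downarrow0$. ∎

## 3. ROBUST BEAMFORMING PROBLEM

The robust design problem is

$$
\max_w\ \mathrm{SNR}(w)\quad\text{s.t.}\quad B(\Lambda_w)\le\eta,\tag{3}
$$

where $B$ is $B_0$ or $B_*$. We evaluate these functions for an arbitrary Hermitian $\Lambda$.

Write $S^{1/2}\Lambda S^{1/2}/\bar\phi=U\,\mathrm D(\lambda_1,\dots,\lambda_N)\,U^H$ with $U$ unitary and the eigenvalues in nonincreasing order. Let $\lambda=(\lambda_1,\dots,\lambda_n)$ list the positive ones. If $n=0$, both worst-case probabilities vanish, so assume $n\ge1$. Set

$$
\xi=U^HS^{-1/2}z,\qquad Z=(\sqrt{\lambda_1}\,\xi_1,\dots,\sqrt{\lambda_n}\,\xi_n).
$$

Then $Z$ is a surjective linear image of $z$, and

$$
\mathbb E[\xi\xi^H]=I,\qquad \mathbb E|Z_i|^2=\lambda_i,\qquad \frac{z^H\Lambda z}{\bar\phi}=\sum_{i=1}^N\lambda_i|\xi_i|^2\le\|Z\|^2.\tag{4}
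$$

**Definition 2.** *For $0<\gamma\le1$, a vector $m\in(0,\infty)^n$ is $\gamma$-admissible if*

$$
\prod_{i\in I}m_i^{\nu}\ge\frac{\gamma}{1+\nu|I|}\qquad\text{for all }I\subseteq\{1,\dots,n\}.
$$

*It is admissible if this holds with $\gamma=1$. We put*

$$
G(\lambda)=\min\Big\{\sum_i m_i\lambda_i:\ m\text{ admissible}\Big\}.\tag{5}
$$

Appending zeros to $\lambda$ does not change $G$, because appending ones to $m$ preserves admissibility.

### 3.1 A Special Case of the SCU Model: Center at Zero

**Lemma 2** ([5, Theorem 1], for the uniform measure on the ball). *Let $K\subset\mathbb R^d$ be an origin-symmetric convex body, $\mathbb B$ the Euclidean unit ball, and $M$ a symmetric matrix. Then $t\mapsto\operatorname{vol}(\mathbb B\cap e^{tM}K)$ is log-concave.*

**Proposition 1.** *Let $0<\gamma\le1$, $m\in(0,\infty)^n$ and $Q(x)=\sum_i m_i|x_i|^2$. The inequality*

$$
\mathbb P(\|X\|\ge1)\le1-\gamma+\gamma\,\mathbb E\,Q(X)\tag{6}
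$$

*holds for all $X\in\mathcal C$ in $\mathbb F^n$ if and only if $m$ is $\gamma$-admissible.*

*Proof.* Suppose that $m$ is $\gamma$-admissible. By Lemma 1, we may take $X$ uniform on a body $K$. For $\theta\in(0,\infty)^n$, let

$$
\mathcal E(\theta)=\Big\{x:\sum_i|x_i|^2/\theta_i\le1\Big\},\qquad V(\theta)=\mathbb P(X\in\mathcal E(\theta)).
$$

A change of variables gives

$$
V(\theta)=\frac{\prod_i\theta_i^{\nu}}{\operatorname{vol}K}\,\operatorname{vol}\big(\mathbb B\cap \mathrm D(\theta)^{-1/2}K\big).
$$

Apply Lemma 2 with diagonal $M$ to the diagonal images of $K$. It shows that $\log V$ is concave along every line in the variables $\log\theta_i$. It is also finite, so it has a supergradient $a$ at $\theta=\mathbf 1$:

$$
V(\theta)\le V(\mathbf 1)\prod_i\theta_i^{a_i}\qquad\text{for all }\theta.\tag{7}
$$

We claim that $a\in[0,\nu]^n$. Vary $\theta_i$ and keep the other coordinates equal to one. Since $V$ is nondecreasing, $a_i\ge0$. Next choose $r\in(0,1]$ with $r\mathbb B\subseteq K$. For $\theta_i\le1$ we have $r\mathcal E(\theta)\subseteq K\cap\mathcal E(\theta)$, so $V(\theta)$ is at least a positive constant times $\theta_i^\nu$. Letting $\theta_i\downarrow0$ in (7) gives $a_i\le\nu$.

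By (7),

$$
1-\mathbb E\,Q(X)\le\int_0^1\mathbb P(Q(X)\le\rho)\,d\rho
=\int_0^1V\Big(\frac{\rho}{m_1},\dots,\frac{\rho}{m_n}\Big)d\rho
\le V(\mathbf 1)\,\frac{\prod_i m_i^{-a_i}}{1+\sum_i a_i}.
$$

The logarithm of the last fraction is convex in $a$. Its maximum over $[0,\nu]^n$ is therefore attained at a vertex $a=\nu\mathbf 1_I$. There the fraction is at most $1/\gamma$ by $\gamma$-admissibility. Since $V(\mathbf 1)=\mathbb P(\|X\|<1)$, this proves (6).

Conversely, let $|I|=k\ge1$, and let $X$ be uniform on the section of $\{Q\le1\}$ by the coordinate subspace $\mathbb F^I$. Then

$$
\mathbb E|X_i|^2=\frac1{m_i(k+1/\nu)}\quad(i\in I),\qquad \mathbb P(\|X\|\le1)\le\prod_{i\in I}m_i^\nu.\tag{8}
$$

The second relation compares volumes, and it is an equality if $m_i\le1$ for all $i\in I$. Substituting (8) into (6) gives the admissibility condition for $I$. ∎

We now construct the best weights, using the concave majorant familiar from isotonic regression [2]. For $0<\gamma\le1$, put

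$$
c_k=\frac1\nu\log\frac{\gamma}{1+\nu k}\quad(k\ge0),\qquad L_0=0,\qquad L_k=c_k+\sum_{i\le k}\log\lambda_i\quad(1\le k\le n).
$$

Let $\hat L$ be the least concave majorant of $L$ on $\{0,\dots,n\}$, and define

$$
y_k=y_k(\gamma)=\exp(\hat L_k-\hat L_{k-1}),\qquad m_k=y_k/\lambda_k\qquad(1\le k\le n),\qquad y_{n+1}=0.\tag{9}
$$

Thus $y_1\ge\dots\ge y_n>0$.

**Lemma 3.** *The construction (9) has the following properties.*

*(a) If $y_k>y_{k+1}$, then $\prod_{i\le k}m_i^\nu=\gamma/(1+\nu k)$.*

*(b) We have $m_1\le\dots\le m_n<1$, and $m$ is $\gamma$-admissible.*

*(c) For $\gamma=1$,*

$$
G(\lambda)=\sum_ky_k=\min\Big\{\sum_ke^{t_k}:\ t_1+\dots+t_k\ge L_k\ \text{ for }1\le k\le n\Big\}.
$$

*Proof.* We have $\hat L_0=0\ge c_0$ and $\hat L\ge L$. Hence

$$
\sum_{i\le k}\log m_i\ge c_k\qquad(0\le k\le n).\tag{10}
$$

The majorant touches $L$ at $k=n$ and wherever its slope drops. At these indices (10) is an equality, which proves (a).

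Let $k<n$. If $y_k=y_{k+1}$, then $m_k\le m_{k+1}$ because $\lambda_k\ge\lambda_{k+1}$. Otherwise (a), (10) and the convexity of $(c_k)$ give

$$
\log m_k\le c_k-c_{k-1}\le c_{k+1}-c_k\le\log m_{k+1}.
$$

Likewise $\log m_n\le c_n-c_{n-1}<0$. Since $m$ is sorted, (10) implies $\gamma$-admissibility. This proves (b).

For (c), let $t$ be feasible. Use $e^{t_k}\ge y_k(1+t_k-\log y_k)$ and sum by parts:

$$
\sum_ke^{t_k}\ge\sum_ky_k+\sum_k(y_k-y_{k+1})(t_1+\dots+t_k-\hat L_k)\ge\sum_ky_k .
$$

The last step holds because $\hat L_k=L_k$ whenever $y_k>y_{k+1}$. Every admissible $m'$ gives the feasible point $t_k=\log(m_k'\lambda_k)$, and the admissible vector $m$ attains $\sum_ky_k$. ∎

Let $J(\gamma)=\sum_ky_k(\gamma)+y_1(\gamma)/\nu$. This function is continuous. It tends to zero as $\gamma\downarrow0$, because $y_1=\max_{k\ge1}e^{L_k/k}$ does. If $J(1)\le1$, set $\gamma^\star=1$. Otherwise choose $\gamma^\star\in(0,1)$ with $J(\gamma^\star)=1$.

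**Theorem 1.** *For every $S\succ0$, every $\bar\phi>0$, and every Hermitian $\Lambda$ with a positive eigenvalue,*

$$
B_0(\Lambda)=1-\gamma^\star\Big(1-\sum_{k=1}^ny_k(\gamma^\star)\Big).\tag{11}
$$

*The supremum is unchanged if only Anderson densities are allowed. Moreover, $B_0(\Lambda)\le G(\lambda)$, with equality whenever either side is less than $\nu/(1+\nu)$.*

The level $\nu/(1+\nu)$ is $1/3$ for real channels and $1/2$ for complex channels.

*Proof.* By (4) and Proposition 1, $B_0(\Lambda)\le1-\gamma+\gamma\sum_im_i\lambda_i$ for every $\gamma$-admissible $m$. This gives $B_0\le G$ and, by Lemma 3(b), the upper bound in (11).

For the lower bound, take $y$ and $m$ at $\gamma=\gamma^\star$, and write $Y=\sum_ky_k$. Let $P_0$ be the point mass at zero. For $1\le k\le n$, let $P_k$ be the uniform law on the flat ellipsoid

$$
\Big\{\xi\in\mathbb F^N:\ \sum_{i\le k}y_i|\xi_i|^2\le1,\quad \xi_i=0\text{ for }i>k\Big\}.
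$$

Define

$$
\pi_k=(k+1/\nu)(y_k-y_{k+1})\quad(1\le k\le n),\qquad \pi_0=1-J(\gamma^\star).\tag{12}
$$

These numbers are nonnegative and $\sum_{k\ge1}\pi_k=J(\gamma^\star)$. Hence $P=\sum_k\pi_kP_k$ is a probability law. Its second-moment matrix is diagonal, and for $i\le n$, (8) gives

$$
\mathbb E_P|\xi_i|^2=\frac1{y_i}\sum_{k\ge i}(y_k-y_{k+1})=1 .
$$

Let $\mathcal O=\{\sum_{i\le N}\lambda_i|\xi_i|^2>1\}$. If $k\ge1$ and $\pi_k>0$, then (8) and Lemma 3(a),(b) give $P_k(\mathcal O)=1-\gamma^\star/(1+\nu k)$. Summing,

$$
P(\mathcal O)=Y+(1-\gamma^\star)\,y_1/\nu .
$$

Either $\gamma^\star=1$ or $y_1/\nu=1-Y$. In both cases $P(\mathcal O)$ equals the right side of (11).

It remains to approximate $P$ by Anderson densities whose second-moment matrix is exactly $I$. The bodies

$$
K_{k,\delta}=\Big\{\xi:\ \sum_{i\le n}y_i|\xi_i|^2\le1,\quad|\xi_i|\le\delta\text{ for }i>k\Big\},\qquad 0\le k\le n,
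$$

are nested, and their uniform laws converge to $P_k$ as $\delta\downarrow0$. Fix $r<1$ and mix the uniform laws on $rK_{k,\delta}$ with weights $\pi_k$. For small $\delta$, this mixture has a second-moment matrix $S'\prec I$.

Give the mixture weight $1-\varepsilon$. Give weight $\varepsilon$ to the uniform law on the balanced ellipsoid with second-moment matrix $(I-(1-\varepsilon)S')/\varepsilon$. For small $\varepsilon$, this ellipsoid contains all the other bodies. The resulting law therefore has an Anderson density and second-moment matrix $I$.

Let $r\uparrow1$, with $\delta$ and $\varepsilon$ tending to zero sufficiently fast. These laws converge weakly to $P$. Since $\mathcal O$ is open, the lower limit of their violation probabilities is at least $P(\mathcal O)$. Transforming back by $z=S^{1/2}U\xi$ proves (11).

Finally, $J(\gamma)\le(1+1/\nu)\sum_ky_k(\gamma)$. If $G<\nu/(1+\nu)$, this gives $\gamma^\star=1$. If $\gamma^\star<1$, it gives $B_0\ge Y\ge\nu/(1+\nu)$. Thus $\gamma^\star=1$ whenever $G$ or $B_0$ is below that level, and then $B_0=G$ by Lemma 3(c). ∎

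Two regimes have particularly simple formulas.

*Separated eigenvalues.* The increasing weights

$$
m_k^\circ=\Big(\frac{1+\nu(k-1)}{1+\nu k}\Big)^{1/\nu}
=\begin{cases}\big(\frac{k+1}{k+2}\big)^2,&\mathbb F=\mathbb R,\\[2pt] \frac{k}{k+1},&\mathbb F=\mathbb C,\end{cases}\tag{13}
$$

are admissible, since their partial products telescope. Hence $G\le\sum_km_k^\circ\lambda_k$. If $m_k^\circ\lambda_k$ is nonincreasing, then $L$ is concave at $\gamma=1$ and equality holds. This proves (2).

*Clustered eigenvalues.* If, at $\gamma=1$, we have $L_k/k\le L_n/n$ for all $k\ge1$, then $\hat L$ is linear and

$$
G(\lambda)=n\,\kappa_n\,(\lambda_1\cdots\lambda_n)^{1/n}.
$$

This holds whenever $\lambda_1/\lambda_n$ is close enough to one. The worst case is then governed by a determinant, where (1) has a trace.

### 3.2 The General Case of the SCU Model: Unknown Center

Lemma 2 needs symmetry about the origin, which a shifted body lacks. The next lemma restores it by replacing the fixed shift with a symmetric random one.

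**Lemma 4.** *Let $X$ be uniform on a body, let $u=\|\mu\|<1$, and put $T=2.36$. Let $\zeta$ be independent of $X$ and uniform on $\{\zeta\in\mathbb F:|\zeta|\le T\}$. Then $X+\zeta\mu\in\mathcal C$ and*

$$
\mathbb P(\|X+\mu\|>1)\le\mathbb P\big(\|X+\zeta\mu\|^2>1-u^2\big).
$$

*Proof.* The pair $(X,\zeta)$ is uniform on a body, so its linear image $X+\zeta\mu$ belongs to $\mathcal C$. For real $t$, put

$$
v(t)=\mathbb P(\|X+t\mu\|\le1),\qquad v_0(t)=\mathbb P(\|X+t\mu\|^2\le1-u^2).
$$

Both functions are even, and log-concave by Prékopa's theorem. They are therefore nonincreasing on $[0,\infty)$. Since $v$ is positive near $t=1$, there is $\beta\ge0$ with $v(t)\le v(1)e^{-\beta(t-1)}$ for all $t$.

If $\|X\|^2\le1-u^2$, the parallelogram law shows that at least one of $\|\mu\pm X\|$ is at most one. By symmetry, $v_0(0)\le2v(1)$. As $v_0\le v$, we obtain

$$
v_0(t)\le v(1)\min\{2,e^{-\beta(t-1)}\}\qquad(t\ge0).
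$$

Let $H(\beta)=\int_0^T\min\{2,e^{-\beta(t-1)}\}\,dt$. We claim that $H(\beta)\le T$. For $\beta\ge\log2$,

$$
H(\beta)=2+\frac{2-2\log2-e^{-1.36\beta}}{\beta}.
$$

This is at most $2.36$, because

$$
\min_\beta\big(e^{-1.36\beta}+0.36\beta\big)=\tfrac9{34}\big(1+\log\tfrac{34}9\big)>0.616>2-2\log2 .
$$

On $[0,\log2]$ the cap at $2$ is inactive, so $H$ is convex there. Since $H(0)=T$ and $H(\log2)\le T$, the claim follows.

The variable $|\zeta|$ is stochastically at least as large as a uniform variable on $[0,T]$. Since the body is balanced,

$$
\mathbb P(\|X+\zeta\mu\|^2\le1-u^2)=\mathbb E\,v_0(|\zeta|)\le\frac1T\int_0^Tv_0(t)\,dt\le v(1).
$$

Taking complements completes the proof. ∎

The random shift adds to the second moment, which is too costly for small bodies. For those we use a different estimate.

**Lemma 5.** *Let $X$ be uniform on a body, $r>0$ and $0<q<1$. If $\mathbb P(\|X\|>r)\ge q$, then*

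$$
\mathbb E\|X\|^2\ge e\,r^2\,\frac{q(1-q)}{1-q/2}.
$$

*Proof.* Increase $r$ until the probability equals $q$, and rescale so that $r=1$. Put $\ell=-\log(1-q)$. By (7), $\mathbb P(\|X\|^2\le\rho)\le e^{-\ell}\rho^c$ for all $\rho>0$, where $c=\sum_ia_i$. We have $c>0$, since the left side tends to one as $\rho\to\infty$. Hence

$$
\mathbb E\|X\|^2\ge\int_0^{e^{\ell/c}}(1-e^{-\ell}\rho^c)\,d\rho=(1-q)\,\frac{e^{\ell(1+1/c)}}{1+1/c}\ge e\,(1-q)\,\ell ,
$$

where we used $e^x\ge ex$. A comparison of power series gives $\ell\ge q/(1-q/2)$. ∎

**Theorem 2.** *Let $S\succ0$ and $\bar\phi>0$, and let $\Lambda$ be Hermitian with a positive eigenvalue. If $G(\lambda)\le1/20$, then*

$$
B_*(\Lambda)=B_0(\Lambda)=G(\lambda).
$$

*Proof.* Theorem 1 gives $B_*\ge B_0=G$. For the reverse inequality, write the vector in (4) as $Z=\mu+X$ with $\mu\in\mathbb F^n$ and $X\in\mathcal C$. Let $m$ attain (5), and put

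$$
Q(x)=\sum_im_i|x_i|^2,\qquad\omega=Q(\mu),\qquad u=\|\mu\|,\qquad\sigma=1-\frac\omega G,\qquad\Delta=\frac1{20\kappa_1}.
$$

Since $\mathbb EX=0$, we have $\mathbb E\,Q(X)=G-\omega=\sigma G$, so $0\le\sigma\le1$. Admissibility gives $m_i\ge\kappa_1$ for all $i$. Therefore

$$
u^2\le\omega/\kappa_1\le\Delta(1-\sigma)<1.\tag{14}
$$

If $\sigma=0$, then $Z=\mu$ almost surely and the violation probability is zero. Assume $\sigma>0$. Keeping $\mu$, $m$ and $\sigma$ fixed, we show that

$$
\mathbb P(\|\mu+X'\|\ge1)\le\mathbb E\,Q(X')/\sigma\qquad\text{for every }X'\in\mathcal C.\tag{15}
$$

The choice $X'=X$ then proves the theorem.

By Lemma 1, we may take $X'$ uniform on a body. Let $p$ be the left side of (15), and let $s=\mathbb E\,Q(X')>0$. With $\zeta$ as in Lemma 4, put

$$
\tau=\mathbb E|\zeta|^2=\frac{\nu T^2}{1+\nu},\qquad s_0=\frac{\tau}{20-1/\kappa_1}.
$$

*Case 1: $s\ge s_0$.* Lemma 4 and Proposition 1 give $p\le(s+\tau\omega)/(1-u^2)$. Since $\tau/s\le1/G-1/\kappa_1$,

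$$
\sigma\Big(1+\frac{\tau\omega}s\Big)\le\sigma+\frac{\tau\omega}s\le1-\frac\omega{\kappa_1}\le1-u^2 .
$$

Thus $p\le s/\sigma$.

*Case 2: $\sigma\le(1-u)^2$.* By the triangle inequality and Proposition 1,

$$
p\le\mathbb P(\|X'\|\ge1-u)\le\frac{s}{(1-u)^2}\le\frac s\sigma .
$$

*Case 3: $s<s_0$ and $\sigma>(1-u)^2$.* By (14), $u^2<\Delta(2u-u^2)$, so $u<2\Delta/(1+\Delta)$. As $\Delta\le9/80$,

$$
\sigma>\Big(\frac{1-\Delta}{1+\Delta}\Big)^2\ge\Big(\frac{71}{89}\Big)^2>0.636 .
$$

Put $q=s/\sigma$. Then $q<s_0/0.636<1$, by the values of $s_0$ listed below. Suppose that $p>q$. Then $\mathbb P(\|X'\|>1-u)\ge q$, and Lemma 5 gives

$$
\sigma q=s\ge\kappa_1\mathbb E\|X'\|^2\ge e\kappa_1(1-u)^2\,\frac{q(1-q)}{1-q/2}.
$$

Rearranging and using (14),

$$
e\kappa_1(1-u)^2\le\sigma+\frac{s}{2(1-q)}\le1-\frac{u^2}\Delta+\frac{s_0}{2(1-s_0/0.636)}.
$$

By the Cauchy–Schwarz inequality, $e\kappa_1(1-u)^2+u^2/\Delta\ge\big(\frac1{e\kappa_1}+\Delta\big)^{-1}$. Consequently,

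$$
\Big(\frac1{e\kappa_1}+\Delta\Big)^{-1}\le1+\frac{s_0}{2(1-s_0/0.636)}.\tag{16}
$$

Both sides of (16) are absolute constants:

| $\mathbb F$ | $\kappa_1$ | $\Delta$ | $s_0$ | Left side | Right side |
|---|---|---|---|---|---|
| $\mathbb R$ | $4/9$ | $9/80$ | $<0.1046$ | $>1.0635$ | $<1.0627$ |
| $\mathbb C$ | $1/2$ | $1/10$ | $<0.1548$ | $>1.196$ | $<1.103$ |

So (16) is false over both fields. Hence $p\le q$, which proves (15). ∎

Some restriction on the level is necessary. A scalar channel concentrated just outside the safe set violates the constraint with probability one, whereas (11) is less than one. We do not claim that $1/20$ is the best level. If a nonzero mean is prescribed in addition to $S$, Theorem 2 still gives an upper bound, but that bound need not be sharp.

### 3.3 SCU-based Beamforming Algorithm

Let $\lambda(w)$ denote the eigenvalues of $S^{1/2}\Lambda_wS^{1/2}/\bar\phi$.

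**Proposition 2.** *Suppose that $B=B_0$ and $\eta<\nu/(1+\nu)$, or that $B=B_*$ and $\eta\le1/20$. Then the constraint in (3) is equivalent to $G(\lambda(w))\le\eta$. For nonzero weights, $\log G(\lambda(w))$ is convex in the variables $x_i=\log|w_i|^2$.*

*Proof.* The equivalence follows from Theorems 1 and 2 and from $B_*\ge B_0$.

The product $\lambda_1\cdots\lambda_k$ is the largest eigenvalue of the $k$th compound matrix of $S^{1/2}\Lambda_wS^{1/2}/\bar\phi$. Each Rayleigh quotient of that matrix is a nonnegative combination of the functions $\exp(\sum_{i\in I}x_i)$ with $|I|=k$. Thus $L_k$ is, up to a constant, a supremum of log-sum-exp functions, and is convex in $x$. By Lemma 3(c), $\log G$ is the minimum over $t$ of the convex function $\log\sum_ke^{t_k}$, subject to constraints that are jointly convex in $(t,x)$. It is therefore convex in $x$. ∎

The objective of (3) is not concave in these variables. Nevertheless, (3) can be solved globally for uncorrelated links when the budget $\eta\bar\phi$ is small enough. Put

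$$
d_i=\frac{(1+|h_i|^2)S_{ii}}{\eta\bar\phi},\qquad D_m=\mathrm D(b_1+m_1d_1,\dots,b_N+m_Nd_N),\qquad\rho(m)=\lambda_{\max}(D_m^{-1}A).
$$

**Proposition 3.** *Under the assumptions of Proposition 2, let $S$ be diagonal and let $b_i\le\kappa_1d_i$ for all $i$. Then the optimal value of (3) is the maximum of $\rho(m)$ over the permutations $m$ of $(m_1^\circ,\dots,m_N^\circ)$.*

*Proof.* By (5), $w$ is feasible exactly when $\sum_im_id_i|w_i|^2\le1$ for some admissible $m$. For fixed $m$, the SNR is nondecreasing under scaling of $w$, so we may impose equality. The SNR then equals $w^HAw/w^HD_mw$, whose maximum is $\rho(m)$.

With $\ell_i=\log m_i$,

$$
\rho(m)=\max_{\|x\|=1}\sum_i\frac{|(A^{1/2}x)_i|^2}{b_i+d_ie^{\ell_i}}.
$$

Each term is nonincreasing in $\ell_i$, and convex where $d_ie^{\ell_i}\ge b_i$. By assumption, this region contains all admissible vectors.

Admissibility says that, for each $k$, the $k$ smallest entries of $\ell$ sum to at least $\sum_{i\le k}\log m_i^\circ$. By the standard characterization of weak majorization [13], such an $\ell$ dominates, coordinatewise, a convex combination of permutations of $\log m^\circ$. Monotonicity and convexity finish the proof. ∎

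If the $g_i$ are also uncorrelated, then $A=ff^H+\mathrm D(v)$, where $f_i=\overline{h_i\mathbb Eg_i}$ and $v_i=|h_i|^2\operatorname{Var}g_i$. By a Schur complement, $\rho(m)<\rho$ holds exactly when all the numbers $\rho(b_i+m_id_i)-v_i$ are positive and

$$
\sum_i\frac{|f_i|^2}{\rho(b_i+m_id_i)-v_i}<1.\tag{17}
$$

Maximizing the left side of (17) over permutations is a linear assignment problem. Under these assumptions, Algorithm 1 therefore returns a feasible beamformer whose SNR is within $\varepsilon$ of the global optimum. Each bisection step takes $O(N^3)$ arithmetic operations.

**Algorithm 1: SCU-Based Beamforming for Uncorrelated Links**

1. Set $\rho_-=0$, $\rho_+=\sum_iA_{ii}/(\kappa_1d_i)$ and $\hat m=m^\circ$.
2. While $\rho_+-\rho_->\varepsilon$, put $\rho=(\rho_-+\rho_+)/2$ and proceed as follows.
   - If $\rho(b_i+\kappa_1d_i)\le v_i$ for some $i$, let $\hat m$ be a permutation of $m^\circ$ with $\hat m_i=\kappa_1$, and set $\rho_-=\rho$.
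   - Otherwise, maximize the left side of (17) over permutations of $m^\circ$. If the maximum is at least one, store a maximizer as $\hat m$ and set $\rho_-=\rho$. If not, set $\rho_+=\rho$.
3. Return a principal eigenvector $w$ of $D_{\hat m}^{-1}A$, scaled so that $\sum_i\hat m_id_i|w_i|^2=1$.

## 4. NUMERICAL RESULTS

All values in this section are evaluations of the formulas above for real channels.

### 4.1 Comparing with the DRO and UDR Models

Let the mean be zero, $\Lambda\succeq0$, and $\sum_i\lambda_i\le1/3$. The exact worst-case probability is $\sum_i\lambda_i$ in the DRO model, $\kappa_N\sum_i\lambda_i$ in the UDR model with $\alpha=N$ [3, 16], and $G(\lambda)$ in the SCU model.

The SCU value is strictly smaller than the UDR value unless all $N$ eigenvalues are equal. To see this, note that the constant vector $m_i=\kappa_N$ is admissible, with strict inequality for every nonempty proper subset. If $\lambda_1>\lambda_N$, multiplying $m_1$ by $e^{-\varepsilon}$ and $m_N$ by $e^{\varepsilon}$ preserves admissibility and lowers the objective in (5) for small $\varepsilon$.

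**Table 1: Worst-case probability divided by $\sum_i\lambda_i$**

| $N$ | Spectrum, up to scale | DRO | UDR | SCU | Permitted power gain over UDR |
|---|---|---|---|---|---|
| 3 | $(1,1,1)$ | 1 | 0.543 | 0.543 | 0 dB |
| 3 | $(4,2,1)$ | 1 | 0.543 | 0.506 | 0.3 dB |
| 16 | $2^{-k}$ | 1 | 0.760 | 0.534 | 1.5 dB |
| 64 | $2^{-k}$ | 1 | 0.896 | 0.534 | 2.3 dB |
| 64 | $(1,0,\dots,0)$ | 1 | 0.896 | 0.444 | 3.0 dB |

Adding many weak eigenvalues drives the UDR constant towards one, while the SCU value barely changes. Symmetry alone cannot produce this gain, since symmetrizing a star-unimodal law changes neither its second moments nor its violation probability.

### 4.2 A Worst-Case Channel

Take $\lambda=(0.04,0.02,0.01)$. The optimal weights are $m^\circ$, and $G\approx0.0354$. In the coordinates $Z$, where the safe set is the unit ball, the extremal law (12) has four components.

**Table 2: Components of the extremal law**

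| Support | Semi-axes | Weight | Violation probability |
|---|---|---|---|
| Origin | none | 0.9290 | $0$ |
| Segment | $3/2$ | 0.0196 | $1/3$ |
| Ellipse | $3/2,\ 4/3$ | 0.0194 | $1/2$ |
| Ellipsoid | $3/2,\ 4/3,\ 5/4$ | 0.0320 | $3/5$ |

The point mass and the segment are the components of Gauss's scalar extremal law. Each further eigenvalue adds an ellipsoid of one higher dimension. Since $G<1/20$, Theorem 2 shows that no SCU law with the same second-moment matrix does worse, wherever its center lies.

## 5. CONCLUSIONS

We determined the exact worst-case tail of a quadratic form over centered symmetric convex unimodal laws with a given covariance matrix. The value is an explicit function of the spectrum, and it is approached by mixtures of uniform laws on nested ellipsoids of increasing dimension. When the value is at most 5%, it is also exact for an unknown center, in every dimension. Three questions remain open: the largest level at which the center is irrelevant, the sharp bound for a prescribed nonzero mean, and the complexity of problem (3) for correlated links.
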